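\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Iteratively Linearized Reweighted ADMM with Arbitrary Weights: Boundedness and Its Exponential Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteratively linearized reweighted ADMM of Sun, Jiang, Cheng and Zhu is a convex ADMM whose weights change at every step. This paper asks how far changing weights can push the iterates. For least squares, and more generally for smooth convex losses that are coercive modulo a subspace, we prove that the primal and dual iterates are bounded for every bounded sequence of nonnegative weights. We need no coercivity of the objective, no range condition and no lower bound on the penalty parameter. The linearization parameter may take any value above the sharp threshold of the convex theory. For total variation, the bound is independent of the weights and covers every shrinkage rule. We show that its best constant is exponential in the number of pixels, even for denoising. The bound also extends the convergence theorem for the method to bounded penalties with rank-deficient data.
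\end{abstract}

\section{Introduction}
Many models in sparse recovery and imaging take the form
\begin{equation}\label{model}
\min_{x,y}\; f(x)+\sum_{i=1}^N g[h(y_i)]\quad\text{s.t.}\quad Ax+By=c,
\end{equation}
with a convex loss $f$, a convex function $h$ and an increasing concave function $g$. The alternating direction method of multipliers (ADMM) treats $x$ and $y$ in turn in the augmented Lagrangian
\[
\mathcal L_\alpha(x,y,p)=f(x)+\sum_{i=1}^N g[h(y_i)]+\ip{p}{Ax+By-c}+\frac\alpha2\|Ax+By-c\|^2 .
\]
Sun, Jiang, Cheng and Zhu \cite{sun} made the $y$-step convex by replacing $g$ with its tangent. Their method is the iteratively linearized reweighted ADMM (ILR-ADMM).

Convergence proofs for nonconvex ADMM need bounded iterates, and usually obtain them from descent and coercivity. This is the route of Li and Pong \cite{lipong}, Wang, Yin and Zeng \cite{wyz}, Bo\c t and Nguyen \cite{bot}, and recently Mei et al.\ \cite{mei}. Descent in turn requires a large $\alpha$ and a condition such as
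\begin{equation}\label{range}
\im(B)\cup\{c\}\subseteq\im(A).
\end{equation}
Lin, Yang, Chen and Ma \cite{lin} replace the range condition by subtransversality. They still assume a large $\alpha$ and bounded sublevel sets, as well as a Lipschitz penalty. M\"ollenhoff et al.\ \cite{moll} bound the iterates of a primal-dual method when the convex term dominates the slope of the nonconvex one, which again implies coercivity.

Boundedness without descent is known for other iterations. Examples are the perceptron cycling theorem \cite{block} and the theorem of Aharoni, Duchet and Wajnryb \cite{adw} and Meshulam \cite{mesh} on arbitrary products of projections onto finitely many affine subspaces. Bauschke and Tung \cite{bt} extended the latter to polyhedra. On the static side, Stewart \cite{stewart} and Todd \cite{todd} bounded weighted least-squares solutions uniformly in the weights. These results suggested our approach. They do not cover ADMM, whose steps are not relaxed projections and vary continuously with the weights.

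\subsection{Motivating example and problem formulation}
\subsubsection{A motivating example: what can the weights do?}
The experiments in \cite{sun} concern the model
\begin{equation}\label{tv}
\min_{x,y}\;\frac12\|\Psi x-b\|^2+\sum_i g(|y_i|)\quad\text{s.t.}\quad Tx-y=0,
\end{equation}
where $T$ is the discrete gradient of an image and $g(s)=\sigma(s+\varepsilon)^q$. The boundedness result \cite[Lemma 5]{sun} does not apply to it, because \eqref{range} fails. That lemma also needs $f$ or $g$ to be coercive. Three of the penalties proposed in \cite{sun}, namely the exponential-type, Geman and Laplace penalties, are bounded. They are therefore excluded whenever $\Psi$ has a kernel, even if $T=I$.

Each step of ILR-ADMM is, however, a step of convex ADMM for a weighted total variation problem. So we may forget $g$ and let an adversary choose the weights. Can the adversary drive the iterates to infinity? If not, how far can they be driven?

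\subsubsection{Optimization problem and basic assumptions}
We assume throughout that \eqref{model} is feasible. The first three assumptions below are those of \cite{sun}.

\smallskip
\textbf{A.1} $f$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $f+\frac12\|A\cdot\|^2$ is $\delta$-strongly convex.

\textbf{A.2} $h:\R\to\R$ is convex.

\textbf{A.3} On $\im(h)$, $g$ is concave and $g'$ is positive and Lipschitz.

\textbf{A.4} $f$ is invariant under translations by a subspace $\mathcal N$ and is coercive on $\mathcal N^\perp$.

\textbf{A.5} $h$ attains its minimum.

\smallskip\noindent
Assumption A.4 holds for $f(x)=\ell(\Psi x-b)$ with any matrix $\Psi$ and any coercive $\ell$, such as the squared or Huber loss. It implies that $f_*:=\min f$ exists.

\subsection{ILR-ADMM with free weights: the sign condition}
For $\alpha,r>0$ and arbitrary vectors $v^k\in\R^N$, consider the scheme
\begin{equation}\label{scheme}
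\left\{\begin{aligned}
\zeta^k&=y^k-\tfrac1rB^\top\big(p^k+\alpha(Ax^k+By^k-c)\big),\\
y^{k+1}&=\zeta^k-v^{k+1}/r,\\
x^{k+1}&=\arg\min_x\big\{f(x)+\ip{p^k}{Ax}+\tfrac\alpha2\|Ax+By^{k+1}-c\|^2\big\},\\
p^{k+1}&=p^k+\alpha(Ax^{k+1}+By^{k+1}-c).
\end{aligned}\right.
\end{equation}
The \emph{run with weights} $w_i^k\ge0$ takes $y_i^{k+1}=\mathbf{prox}_{w_i^kh/r}(\zeta_i^k)$, so that $v_i^{k+1}\in w_i^k\,\partial h(y_i^{k+1})$. ILR-ADMM is the run with $w_i^k=g'[h(y_i^k)]$. Our bound uses only the following property of the $y$-step.

\begin{definition}
Let $A\hat x+B\hat y=c$ and $R\ge0$. A run of \eqref{scheme} satisfies the \emph{sign condition} if, for all $i$ and all $k\ge1$,
\begin{equation}\label{sign}
(y_i^k-\hat y_i)\,v_i^k<0\quad\Longrightarrow\quad \sqrt r\,|y_i^k-\hat y_i|\le R\ \text{ and }\ |v_i^k|/\sqrt r\le R .
\end{equation}
\end{definition}

\begin{proposition}\label{ex}
(a) Under A.2 and A.5, all runs with weights in $[0,W]$ satisfy \eqref{sign} with a common $R$. Under A.3 this includes ILR-ADMM, with $W=g'(\min h)$.

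(b) Suppose that $c\in\im(A)$ and that each $y$-step is a \emph{shrinkage}, meaning that $y_i^{k+1}=\theta_i^k\zeta_i^k$ for some $\theta_i^k\in[0,1]$. Then \eqref{sign} holds with $\hat y=0$ and $R=0$.
\end{proposition}
\begin{proof}
(a) Fix a feasible $(\hat x,\hat y)$ and a minimizer $t_0$ of $h$. Monotonicity of $\partial h$ gives $(y_i^k-t_0)v_i^k\ge0$. Hence $(y_i^k-\hat y_i)v_i^k<0$ places $y_i^k$ between $t_0$ and $\hat y_i$, where $\partial h$ is bounded.

(b) Here $y_i^{k+1}v_i^{k+1}=r\theta_i^k(1-\theta_i^k)(\zeta_i^k)^2\ge0$.
\end{proof}

Soft thresholding with any weights, bounded or not, is a shrinkage. So is the proximal map of any penalty that is a nondecreasing function of $(|y_1|,\dots,|y_N|)$. Indeed, if $y_i$ lay outside the segment from $0$ to $\zeta_i$, projecting it onto that segment would lower the proximal objective. With $B=-I$ and $r=\alpha$, part (b) thus covers the direct nonconvex ADMM for $\ell_q$, $\ell_0$, group and isotropic penalties.

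Iterative thresholding is also a special case. If $f=\frac12\|x-b\|^2$, $A=I$, $B=-\Psi$, $c=0$ and $\alpha=1$, then $\zeta^k=y^k-\frac1r\Psi^\top(\Psi y^k-b)$ for $k\ge1$.

\subsection{Contribution and Organization}
We prove the following results.
\begin{enumerate}
\item Under A.1 and A.4, every run satisfying the sign condition is bounded, provided that
\begin{equation}\label{para}
\alpha>0,\qquad r>\tfrac34\alpha\|B\|^2
\end{equation}
(Theorem \ref{main}). The factor $\frac34$ is the optimal one for convex problems \cite{hmy}, and it cannot be lowered here.
\item Under A.4 and A.5, the convergence theorem for ILR-ADMM needs neither a coercive objective nor an assumption of boundedness (Theorem \ref{conv}). This fails for general convex losses and for the matrix version of the method (Proposition \ref{fail}).
\item For total variation denoising and inpainting of $n\times n$ images, the largest amplification that weights can produce is $e^{\Theta(n^2)}$ (Proposition \ref{upper} and Theorem \ref{lower}).
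\end{enumerate}
Several of the ADMM papers cited above allow more general losses. For the losses treated here, Theorem \ref{main} gives boundedness without their coercivity, range and large-$\alpha$ hypotheses. It does not even need the $y$-steps to come from a fixed objective.

Section 2 collects the tools. Section 3 proves boundedness and convergence, Section 4 treats total variation, and Section 5 concludes.

\section{Preliminaries}
We write $d=(x,y,p)$ and $G=rI-\alpha B^\top B$. Norms without a subscript are Euclidean or spectral, and $\Pi_U$ is the Euclidean projector onto a subspace $U$.

\subsection{The metric and the neutral subspace}
Assume A.1, A.4 and \eqref{para}, and put
\[
\nu=\frac12-\frac{3\alpha\|B\|^2}{8r}\in\big(0,\tfrac12\big].
\]
Define
\begin{align*}
[d,d']&=\alpha\ip{Ax}{Ax'}+\ip{y}{Gy'}+\tfrac1\alpha\ip{p}{p'},\\
\ip{d}{d'}_H&=[d,d']+\tfrac\alpha2\ip{Ax+By}{Ax'+By'},\\
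\|d\|_*^2&=\alpha\|Ax\|^2+r\|y\|^2+\tfrac1\alpha\|p\|^2 .
\end{align*}
The first form may be indefinite, but completing a square gives
\begin{equation}\label{psd}
\|d\|_H^2=\tfrac\alpha2\|Ax\|^2+\alpha\|Ax+\tfrac12By\|^2+r\|y\|^2-\tfrac{3\alpha}4\|By\|^2+\tfrac1\alpha\|p\|^2\ge\nu\|d\|_*^2 .
\end{equation}

The directions that neither the loss nor the constraint controls form the \emph{neutral subspace}
\[
\mathcal S=\{\bar d:\ \bar x\in\mathcal N,\ A\bar x+B\bar y=0,\ A^\top\bar p=0\}.
\]
On $\mathcal S$ we have $\|\bar d\|_H^2=r\|\bar y\|^2+\frac1\alpha\|\bar p\|^2$. This is a norm, since $\mathcal N\cap\ker A=\{0\}$ by A.1. For $\bar d\in\mathcal S$ put $\bar v=-B^\top\bar p$, and define $2N$ linear functionals on $\mathcal S$ by
\[
a_i(\bar d)=\sqrt r\,\bar y_i,\qquad a_{N+i}(\bar d)=\bar v_i/\sqrt r\qquad(1\le i\le N).
\]
Their Gram matrix in the metric $H$ is
\begin{equation}\label{gram}
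Q=\operatorname{Diag}\Big(\Pi_{\mathcal Y},\ \frac\alpha rB^\top\Pi_{\ker A^\top}B\Big),\qquad \mathcal Y=\{y:By\in A\mathcal N\}.
\end{equation}
We have $0\preceq Q\preceq\frac43I$. Moreover $\operatorname{rank}Q\le N$, because $\mathcal Y$ and $B^\top\ker A^\top$ are orthogonal in $\R^N$. Let $\mu>0$ be the smallest nonzero principal minor of $Q$, the empty minor being $1$.

\subsection{Descent and the Kurdyka-{\L}ojasiewicz property}
The next two known results are used only in Theorem \ref{conv} and Proposition \ref{fail}. Let $s_A$ be the least positive singular value of $A$.

\begin{lemma}[{\cite[Lemmas 3 and 4]{sun}}]\label{old}
Assume A.1--A.3, \eqref{range} and
\begin{equation}\label{large}
\alpha>\max\Big\{1,\frac{2L_f^2}{\delta s_A^2}\Big\},\qquad r>\alpha\|B\|^2 .
\end{equation}
There is $\tau>0$ such that each step of ILR-ADMM with $\nabla f(x^k)+A^\top p^k=0$ satisfies $\mathcal L_\alpha(d^k)-\mathcal L_\alpha(d^{k+1})\ge\tau\|d^{k+1}-d^k\|^2$.
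\end{lemma}

By \emph{definable} we mean definable in one fixed o-minimal structure containing the exponential function \cite{wilkie}. All semi-algebraic functions and all the penalties named above are definable. Lower semicontinuous definable functions have the Kurdyka-{\L}ojasiewicz property \cite{bdls}.

\begin{lemma}[{\cite[Theorem 2.9]{abs}, \cite{bdls}}]\label{kl}
Let $\Phi$ be locally Lipschitz and definable, with limiting subdifferential $\partial\Phi$.

(a) Suppose that a bounded sequence satisfies $\Phi(d^k)-\Phi(d^{k+1})\ge\tau\|d^{k+1}-d^k\|^2$ and $\dist(0,\partial\Phi(d^{k+1}))\le\tau'\|d^{k+1}-d^k\|$ for some $\tau,\tau'>0$. Then it has finite length and converges to a critical point of $\Phi$.

(b) $\Phi$ takes finitely many values on its critical points.
\end{lemma}

\section{Boundedness and convergence analysis}
The argument has four steps.
\begin{itemize}
\item First, the energy $\|d^k\|_H^2$ grows by at most a constant per step, and the motion along $\mathcal S$ obeys an exact identity (Lemma \ref{energy}).
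\item Second, the energy can grow only near $\mathcal S$ (Lemma \ref{near}).
\item Third, a bounded correction turns the energy into a Lyapunov function common to all weights (Lemma \ref{descent}).
\item Last, we deduce boundedness and convergence (Theorems \ref{main} and \ref{conv}).
\end{itemize}
The first step adapts the convex analysis of He, Ma and Yuan \cite{hmy}. The third is the main new point. Its use of a hierarchy of subspaces is in the spirit of the inductions in \cite{block,mesh}.

In Lemmas \ref{energy}--\ref{descent} we assume A.1, A.4, \eqref{sign} and \eqref{para}. We translate the variables so that $\hat x=0$, $\hat y=0$ and $c=0$. We consider one step from $d=d^k$ to $d^+=d^{k+1}$ and write $\Delta d=d^+-d$. The scheme gives
\begin{equation}\label{opt}
\nabla f(x^+)+A^\top p^+=0,\qquad v^+=-B^\top p^++\alpha B^\top A\Delta x-G\Delta y .
\end{equation}
We assume that $\nabla f(x)+A^\top p=0$ as well, which holds for all $k\ge1$. Put
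\[
D=\nu\|\Delta d\|_*^2+2\big(f(x^+)-f_*\big),\qquad \beta=2\big(f(\hat x)-f_*\big)+2NR^2 .
\]

\begin{lemma}[Energy]\label{energy}
We have
\begin{align}
\|d^+\|_H^2+D&\le\|d\|_H^2+\beta,\label{en}\\
\ip{\bar d}{\Delta d}_H&=-\ip{\bar y}{v^+}-\ip{\bar v}{y^+}\qquad\text{for all }\bar d\in\mathcal S.\label{neutral}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho=Ax+By$ and $\rho^+=Ax^++By^+=\Delta p/\alpha$. By \eqref{opt}, every $\bar d$ satisfies
\begin{equation}\label{id}
[\bar d,\Delta d]=\alpha\ip{A\bar x+B\bar y}{A\Delta x}-\ip{\bar y}{v^+}-\ip{B\bar y}{p^+}+\ip{\bar p}{\rho^+}.
\end{equation}
Let $\bar d\in\mathcal S$. Then $[\bar d,\cdot\,]=\ip{\bar d}{\cdot}_H$, and the first term on the right vanishes. The third equals $\ip{A\bar x}{p^+}=-\ip{\bar x}{\nabla f(x^+)}=0$, and the fourth equals $-\ip{\bar v}{y^+}$. This proves \eqref{neutral}.

Next take $\bar d=d^+$ in \eqref{id}. With $\Sigma=\ip{y^+}{v^+}+\ip{\nabla f(x^+)}{x^+}$, we get $[d^+,\Delta d]=\alpha\ip{\rho^+}{A\Delta x}-\Sigma$. Put $u=\rho^+-A\Delta x$. The identity $[d^+,d^+]-[d,d]=2[d^+,\Delta d]-[\Delta d,\Delta d]$ then yields
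\begin{equation}\label{exact}
\|d^+\|_H^2-\|d\|_H^2+2\Sigma=-\alpha\|u\|^2-\ip{\Delta y}{G\Delta y}+\tfrac\alpha2\|\rho^+\|^2-\tfrac\alpha2\|\rho\|^2 .
\end{equation}
We have $r=2\nu r+\frac34\alpha\|B\|^2\ge\nu r+(\frac34+\frac\nu2)\alpha\|B\|^2$ and $B\Delta y=u-\rho$. Therefore
\begin{align*}
-\ip{\Delta y}{G\Delta y}&\le-\nu r\|\Delta y\|^2+(\tfrac14-\tfrac\nu2)\alpha\|u-\rho\|^2\\
&\le-\nu r\|\Delta y\|^2+(\tfrac12-\nu)\alpha\big(\|u\|^2+\|\rho\|^2\big).
\end{align*}
Convexity of $f$ gives $\alpha\ip{\rho^+}{A\Delta x}=-\ip{\nabla f(x^+)-\nabla f(x)}{\Delta x}\le0$, so $\|u\|^2\ge\|\rho^+\|^2+\|A\Delta x\|^2$. The right side of \eqref{exact} is thus at most
\[
-(\tfrac12+\nu)\alpha\|u\|^2+\tfrac\alpha2\|\rho^+\|^2-\nu r\|\Delta y\|^2\le-\nu\|\Delta d\|_*^2 .
\]
Finally, \eqref{sign} and convexity give $\Sigma\ge-NR^2+f(x^+)-f(\hat x)$. This proves \eqref{en}.
\end{proof}

\begin{lemma}[Distance to $\mathcal S$]\label{near}
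There is $\kappa\ge\beta$, depending only on $f,A,B,\alpha,r,\hat x$ and $R$, such that $D\le\beta$ implies $\dist_H(d^+,\mathcal S)^2\le\kappa$. If $f=\frac12\|\Psi\cdot-b\|^2$, one can take $\kappa=C\beta$ with $C=C(A,B,\Psi,\alpha,r)$.
\end{lemma}
\begin{proof}
The subspace $\mathcal S$ is the kernel of the linear map $d\mapsto(\Pi_{\mathcal N^\perp}x,\,Ax+By,\,A^\top p)$, so it suffices to bound this map at $d^+$. If $D\le\beta$, then $f(x^+)\le f_*+\beta/2$. By A.4 this bounds $\Pi_{\mathcal N^\perp}x^+$, and hence also $A^\top p^+=-\nabla f(\Pi_{\mathcal N^\perp}x^+)$. In addition, $\alpha\|Ax^++By^+\|^2\le\beta/\nu$. For least squares, the first two bounds read $\|\Psi(x^+-\hat x)\|\le2\sqrt\beta$ and $\|A^\top p^+\|\le\|\Psi\|\sqrt\beta$.
\end{proof}

Inequality \eqref{en} alone allows growth of order $\sqrt k$. To exclude it, let $\mathcal I$ be the family of sets $I\subseteq\{1,\dots,2N\}$ whose principal minor $\det Q_I$ is nonzero, including $I=\emptyset$. For $I\in\mathcal I$, let $P_I$ be the $H$-orthogonal projection onto
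\[
E_I=\{\bar d\in\mathcal S:\ a_j(\bar d)=0\text{ for all }j\in I\}.
\]
It is well defined because $H$ is positive definite on $\mathcal S$. With $K=17/\nu$, define
\[
\kappa_I=\frac{K^{|I|}\kappa}{\det Q_I},\qquad
V(d)=\max\Big\{\|d\|_H^2,\ \max_{I\in\mathcal I}\big(\|P_Id\|_H^2+\kappa_I\big)\Big\}.
\]
Since $\det Q_I\le(4/3)^{|I|}$ and $|I|\le N$, we have $\beta\le\kappa_I\le K^N\kappa/\mu$. In particular,
\begin{equation}\label{sandwich}
\|d\|_H^2\le V(d)\le\|d\|_H^2+K^N\kappa/\mu .
\end{equation}

\begin{lemma}[Descent]\label{descent}
$V(d^+)\le V(d)$.
\end{lemma}
\begin{proof}
Suppose first that no $I$ attains the maximum in $V(d^+)$. Taking $I=\emptyset$ shows that $\dist_H(d^+,\mathcal S)^2>\kappa$. Then $D>\beta$ by Lemma \ref{near}, and \eqref{en} gives $V(d^+)=\|d^+\|_H^2\le\|d\|_H^2\le V(d)$.

Now suppose that $I$ attains the maximum, and put $\bar d=P_Id^+$. If $D\ge\beta+\kappa_I$, then \eqref{en} gives $V(d^+)\le\|d^+\|_H^2+\kappa_I\le\|d\|_H^2\le V(d)$.

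It remains to treat the case $D<\beta+\kappa_I\le2\kappa_I$. Put $\ell=\sqrt{\kappa_I/\nu}>0$. We show that the nonzero coordinates of $(\bar y,\bar v)$ determine the corresponding signs of $(y^+,v^+)$.

\emph{The two pairs are close.} Maximality gives $\|d^+-\bar d\|_H^2=\|d^+\|_H^2-\|\bar d\|_H^2\le\kappa_I$. Using \eqref{psd}, the bound on $D$, and $2R^2\le\beta\le\nu\ell^2$, we obtain
\[
\|d^+-\bar d\|_*\le\ell,\qquad\|\Delta d\|_*\le\sqrt2\,\ell,\qquad R\le\ell/2 .
\]
Since $\alpha\|B\|^2\le\frac43r$ and $\|G\|\le r$, it follows from \eqref{opt} and the Cauchy--Schwarz inequality that
\begin{equation}\label{close}
\sqrt r\,\|y^+-\bar y\|\le\ell,\qquad
\frac{\|v^+-\bar v\|}{\sqrt r}\le\sqrt{\tfrac43}\,\|d^+-\bar d\|_*+\sqrt{\tfrac73}\,\|\Delta d\|_*<\tfrac72\ell .
\end{equation}

\emph{Nonzero coordinates are large.} Suppose that $a_j(\bar d)\ne0$. Then $a_j$ does not vanish on $E_I$, so $I'=I\cup\{j\}$ belongs to $\mathcal I$. The squared norm of the restriction of $a_j$ to $E_I$ is $\lambda=\det Q_{I'}/\det Q_I\in(0,\frac43]$. Hence
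\[
\|P_{I'}d^+\|_H^2=\|\bar d\|_H^2-a_j(\bar d)^2/\lambda,\qquad\kappa_{I'}=K\kappa_I/\lambda .
\]
Comparing the terms $I$ and $I'$ in $V(d^+)$ gives $a_j(\bar d)^2\ge(K-\lambda)\kappa_I\ge16\kappa_I/\nu$. Thus
\begin{equation}\label{gap}
a_j(\bar d)\ne0\quad\Longrightarrow\quad|a_j(\bar d)|\ge4\ell .
\end{equation}

\emph{The signs agree.} If $\bar y_i\ne0$, then \eqref{close} and \eqref{gap} show that $y_i^+$ has the sign of $\bar y_i$ and that $\sqrt r|y_i^+|>R$. By \eqref{sign} we have $y_i^+v_i^+\ge0$, and so $\bar y_iv_i^+\ge0$. Likewise, if $\bar v_i\ne0$, then $v_i^+$ has the sign of $\bar v_i$ and $|v_i^+|/\sqrt r>R$, so $\bar v_iy_i^+\ge0$.

Now \eqref{neutral} gives $\ip{\bar d}{\Delta d}_H\le0$, whence
\[
\|\bar d\|_H^2=\ip{\bar d}{d^+}_H\le\ip{\bar d}{d}_H\le\|\bar d\|_H\|P_Id\|_H .
\]
Therefore $V(d^+)=\|\bar d\|_H^2+\kappa_I\le\|P_Id\|_H^2+\kappa_I\le V(d)$.
\end{proof}

\begin{theorem}[Boundedness]\label{main}
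Assume A.1, A.4 and \eqref{para}, and let $\hat d=(\hat x,\hat y,0)$. Every run of \eqref{scheme} with the sign condition satisfies
\begin{equation}\label{bound}
\|d^k-\hat d\|_H^2\le\|d^j-\hat d\|_H^2+\Big(\frac{17}\nu\Big)^{N}\frac\kappa\mu\qquad(1\le j\le k).
\end{equation}
All such runs with the same $d^0$, $\hat d$ and $R$ lie in one bounded set. In particular:

(a) Under A.1--A.5, ILR-ADMM is bounded from every starting point, and so is every run with bounded weights.

(b) If $f=\frac12\|\Psi\cdot-b\|^2$ and $c=0$, there is $C=C(A,B,\Psi,\alpha,r)$ such that every run of shrinkages satisfies $\sup_k\|d^k\|\le C(\|d^0\|+\|b\|)$.
\end{theorem}
\begin{proof}
Lemma \ref{descent} and \eqref{sandwich} give \eqref{bound}. The sign condition gives $|y_i^1-\hat y_i|\le\max\{|\zeta_i^0-\hat y_i|,R/\sqrt r\}$, which bounds $d^1$. By \eqref{psd}, the sequences $Ax^k$, $y^k$ and $p^k$ are then uniformly bounded. So is $f(x^k)$, by \eqref{en}. Since $f+\frac12\|A\cdot\|^2$ is coercive, $x^k$ is uniformly bounded too.

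Part (a) follows from Proposition \ref{ex}(a). In (b) take $\hat d=0$ and $R=0$, so that $\beta\le\|b\|^2$. Then use the last statement of Lemma \ref{near}, and recover $x^k$ from
\begin{equation}\label{recover}
(\Psi^\top\Psi+A^\top A)x^k=\Psi^\top b+A^\top(Ax^k-p^k).\qedhere
\end{equation}
\end{proof}

\begin{remark}
For \eqref{tv}, the bound in (b) is independent of $\sigma$, $q$ and $\varepsilon$, although $g'(0)\to\infty$ as $\varepsilon\to0$. The increasing schedule for $\alpha$ used in \cite{sun} is eventually constant, so those runs are bounded as well.
\end{remark}

\begin{remark}
As in the convex case \cite{hmy}, the factor $\frac34$ cannot be lowered. Apply ILR-ADMM to \eqref{tv} and take $0\ne z\in\ker T^\top$. The pair $(\ip{z}{y^k},\ip{z}{p^k})$ obeys a linear recursion whose forcing is bounded, because $|v_i^k|\le g'(0)$. Its characteristic polynomial is $\lambda^2-(1-\alpha/r)(2\lambda-1)$, with value $4-3\alpha/r$ at $-1$. If $r<\frac34\alpha$, there is a root below $-1$. A run whose initial component in that mode is large enough diverges.
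\end{remark}

\begin{theorem}[Convergence result]\label{conv}
Assume A.1--A.5, \eqref{range} and \eqref{large}, and let $f$, $g$ and $h$ be definable. From every starting point, the sequence $\{d^k\}$ generated by ILR-ADMM has finite length and converges to a critical point of $\mathcal L_\alpha$.
\end{theorem}
\begin{proof}
The sequence is bounded by Theorem \ref{main}, and Lemma \ref{old} gives descent for $k\ge1$. The relative error bound is obtained as in \cite{sun}. Write $v^{k+1}=W^k\xi$, where $W^k=\operatorname{Diag}(w^k)$ and $\xi_i\in\partial h(y_i^{k+1})$. By \eqref{opt}, the set $\partial\mathcal L_\alpha(d^{k+1})$ contains
\[
\big(A^\top\Delta p,\ \ (W^{k+1}-W^k)\xi+\alpha B^\top A\Delta x-G\Delta y+B^\top\Delta p,\ \ \Delta p/\alpha\big).
\]
On bounded sets, $\partial h$ is bounded and $g'\circ h$ is Lipschitz. This vector therefore has norm $O(\|\Delta d\|)$, and Lemma \ref{kl}(a) applies.
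\end{proof}

The next result shows that A.4 cannot be replaced by the existence of a minimizer of $f$. It also shows that the weights must act in a fixed basis. Its second case is the standard matrix completion problem with no best rank-one fit.

\begin{proposition}\label{fail}
Let $A=I$, $B=-I$, $c=0$, $r>\alpha>2$ and $g(s)=\sigma(1-e^{-s})$ with $0<\sigma<1/32$. Let $f=\frac12\dist(\cdot,\mathcal C)^2$. In each of the following cases, ILR-ADMM has a run with $\|d^k\|\to\infty$.

(a) $\mathcal C=\{x\in\R^2:x_1>0,\ x_1x_2\ge1\}$ and $h=|\cdot|$.

(b) $\mathcal C=\{x\in\R^{2\times2}:x_{12}=x_{21}=1,\ x_{22}=0\}$ with the Frobenius norm. The values $h(y_i)$ are replaced by the ordered singular values of $y$, and the weighted $y$-subproblem is solved globally.
\end{proposition}
\begin{proof}
Let $s(x)\ge t(x)$ be the moduli of the coordinates in (a) and the singular values in (b). Both functions are $1$-Lipschitz, and $st\ge1$ on $\mathcal C$. The objective $\Phi=f+g(s)+g(t)$ satisfies
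\[
\Phi-\sigma=f+\sigma(1-e^{-s}-e^{-t}).
\]
We claim that $\Phi>\sigma$ everywhere. This is clear if $e^{-s}+e^{-t}<1$. Otherwise $t<1$. Also, applying $\log(1/\lambda)\le(1-\lambda)/\sqrt\lambda$ to $\lambda=e^{-s}$ and $\lambda=1-e^{-s}$ gives $st\le\sqrt{e^{-s}(1-e^{-s})}\le\frac12$. The distance $\eta=\dist(x,\mathcal C)$ satisfies $(s+\eta)(t+\eta)\ge1$, so $\eta\ge1/(2s+4)$. Hence $f\ge\frac1{32}(1+s/2)^{-2}>\sigma e^{-s}$, which proves the claim.

Along points of $\mathcal C$ with $st=1$ and $s\to\infty$, we have $\Phi\to\sigma$. By Lemma \ref{kl}(b), we can therefore choose $x^0$ with $\Phi(x^0)$ below every critical value. Put $y^0=x^0$ and $p^0=-\nabla f(x^0)$. Lemma \ref{old} holds from $k=0$, with $L_f=\delta=s_A=1$. Its proof uses only concavity of $g$ and global minimality in the $y$-step, so it also covers (b).

Suppose that the run has a cluster point. Then $d^{k+1}-d^k\to0$, and the cluster point has the form $(x,x,-\nabla f(x))$ with $\Phi(x)\le\Phi(x^0)$. Passing to the limit in the $y$-step shows that $x$ minimizes
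\[
z\mapsto g'(s(x))\,s(z)+g'(t(x))\,t(z)+\ip{\nabla f(x)}{z}+\tfrac r2\|z-x\|^2 .
\]
Thus $\Phi(z)\ge\Phi(x)-O(\|z-x\|^2)$, so $x$ is critical. This contradicts the choice of $x^0$.
\end{proof}

\section{Applications to total variation}
We now determine the order of the constant in Theorem \ref{main}(b) for \eqref{tv} on $n\times n$ images, $n\ge4$. Here $A=T$ is the incidence matrix of the grid, $N=2n(n-1)$, $B=-I$, $c=0$ and $h=|\cdot|$. We fix $\alpha>0$ and $r>\frac34\alpha$. We assume that $\|\Psi\|\le1$ and $\Psi\mathbf 1\ne0$, so that A.1 and A.4 hold.

The positive singular values of $T$ lie in $[2/n,\sqrt8]$. Moreover $\ker T^\top=\im Z$, where $Z$ is the incidence matrix between the edges and the $(n-1)^2$ square faces. Both $T$ and $Z$ are integer matrices of norm at most $\sqrt8$.

\subsection{The upper bound}
\begin{proposition}\label{upper}
Let $\Psi$ be the restriction to a nonempty set of pixels, or let $\Psi^\top\Psi\succeq s_0^2I$ with $s_0>0$. There is $C=C(\alpha,r,s_0)$ such that every weight sequence gives
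\[
\sup_k\|d^k\|\le C^{n^2}(\|d^0\|+\|b\|).
\]
\end{proposition}
\begin{proof}
The spaces $\mathcal Y=T\ker\Psi$ and $\ker T^\top$ each have the form $U=\im M$ for an integer matrix $M$ with $\|M\|^2\le8$. Hence $\Pi_U\succeq MM^\top/8$. If a principal minor of $\Pi_U$ of order $j$ is nonzero, the corresponding minor of $MM^\top$ is a positive integer. The former is then at least $8^{-j}$. By \eqref{gram}, $\mu\ge(\min\{1,\alpha/r\}/8)^N$.

In Lemma \ref{near}, compare $d^+$ with $(\bar x,T\bar x,\Pi_{\ker T^\top}p^+)$, where $\bar x=\Pi_{\ker\Psi}x^+$. This gives $\kappa=O(n^2)\|b\|^2$. Finally, $(\Psi^\top\Psi+T^\top T)^{-1}$ has norm polynomial in $n$. For a restriction, this holds because every pixel is within $2n$ edges of an observed one. So the first step and \eqref{recover} cost only polynomial factors, and \eqref{bound} gives the result.
\end{proof}

\subsection{The lower bound}
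For denoising, every weighted total variation solution takes values between $\min b$ and $\max b$, as truncation shows. One might therefore expect a far smaller constant. We show instead that the exponential is necessary. The construction imitates a switched-capacitor voltage multiplier, whose gain can be exponential in the number of capacitors \cite{mak}. Put
\[
J(m)=\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac{m+1}3\Big\rfloor=\frac{m^2}6+O(m).
\]

Consider an $m\times m$ array of cells, $m\ge2$, and a ground vertex $o$. Join each cell to its four lattice neighbors, replacing each missing neighbor by $o$. For $\psi\in\R^{m\times m}$ put $\psi_o=0$, and use the squared norm $\mathcal E(\psi)=\sum_{st}(\psi_s-\psi_t)^2$, summed over the edges. Give each oriented edge $e=st$ an offset $\xi_e$, a \emph{residual} $\psi_s-\psi_t-\xi_e$, and the hyperplane $L_e$ on which this residual vanishes. Call a nonempty affine subspace \emph{attainable} if the $\mathcal E$-orthogonal projection onto it is a limit of finite products of projections onto the $L_e$.

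\begin{lemma}[Amplification]\label{pump}
Suppose that the two edges from the cell $(1,1)$ to $o$ prescribe values of $\psi_{(1,1)}$ that differ by $\gamma\ge0$. Then on some attainable subspace, the residual of some edge is a constant of modulus at least $\frac\gamma4(5/4)^{J(m)}$.
\end{lemma}
\begin{proof}
Limits of finite products are closed under composition and limits. For attainable $L$ and $L'$ this gives two rules.
\begin{enumerate}
\item[(i)] If $L\cap L'\ne\emptyset$, then $L\cap L'$ is attainable, by von Neumann's theorem on alternating projections.
\item[(ii)] Suppose that the direction space of $L$ is contained in that of $L'$. Then $P_{L'}$ acts on $L$ as translation by a vector $z$ orthogonal to both direction spaces. So $P_{L'}P_L=P_{L+z}$, and $L+z$ is attainable.
\end{enumerate}
For a set $S$ of cells and $\pi\in\R^S$, write $F_\pi=\{\psi:\psi|_S=\pi\}$. Call $\chi\in\R^S$ \emph{available} if $\chi=\pi-\pi'$ with $F_\pi$ and $F_{\pi'}$ attainable. We set $\pi_o=\chi_o=0$. By hypothesis, the value $\gamma$ is available on $S=\{(1,1)\}$. Two moves enlarge $S$ without changing the old values.

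\emph{Copy.} Let a cell $s\notin S$ be adjacent to $s'\in S\cup\{o\}$. Intersecting $F_\pi$ and $F_{\pi'}$ with $L_{ss'}$ extends $\chi$ by $\chi_s=\chi_{s'}$.

\emph{Pump.} Let $s,t\notin S$ be adjacent cells. Let $s'$ be a neighbor of $s$ and $t',t''$ be neighbors of $t$, all three in $S\cup\{o\}$. Apply (ii) to
\[
L=F_\pi\cap L_{ss'}\cap L_{tt''},\qquad L'=F_\pi\cap L_{tt'} .
\]
The translation is $z=(\pi_{t'}-\pi_{t''}+\xi)\,\omega$. Here $\xi$ depends only on the offsets, and $\omega$ minimizes $\mathcal E$ subject to $\omega|_S=0$ and $\omega_t=1$. At every other cell, $\omega$ is the mean of its four neighboring values. Hence $\omega\ge0$ and $\omega_s\ge\frac14$. The subspace $L+z$ prescribes exactly the values on $S\cup\{s,t\}$. Doing the same for $\pi'$ and subtracting, we extend $\chi$ by
\[
\chi_t=\chi_{t'},\qquad\chi_s=\chi_{s'}+\omega_s(\chi_{t'}-\chi_{t''}).
\]
In particular, if $\chi_{s'}=\chi_{t'}=U\ge0$ and $\chi_{t''}=0$, then $\chi_s\ge\frac54U$.

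We arrange these moves along a snake, indexing cells by row and column. Copy $\gamma$ from $(1,1)$ to $(2,1)$. Pump with $s=(2,2)$, $t=(1,2)$, $s'=(2,1)$, $t'=(1,1)$, and $t''$ the vertex above $t$. Copy the new value from $(2,2)$ to $(2,3)$ and then to $(1,3)$, pump in column $4$, and so on. Rows $1$ and $2$ hold $\lfloor m/2\rfloor$ pumps, and the last value reaches $(2,m)$.

Copy this value down to $(3,m)$, $(4,m)$ and $(5,m)$. Copy $0$ from the ground along $(3,1),\dots,(3,m-1)$. Rows $4$ and $5$ can now be traversed from right to left in the same way, with row $3$ supplying $t''$. There is room for $\lfloor(m+1)/3\rfloor$ such pairs of rows.

At the last pump, $\chi_s\ge\gamma(5/4)^{J(m)}$ and $\chi_{t''}=0$. So $\chi$ changes by at least $\frac\gamma2(5/4)^{J(m)}$ across one of the edges $st$ and $tt''$. The residual of that edge is constant on each of the two attainable subspaces, and the two constants differ by that change. One of them has the required modulus.
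\end{proof}

\begin{theorem}[Exponential amplification]\label{lower}
There is $c_0=c_0(\alpha,r)>0$ such that the following statements hold for every $b$ and every starting point.

(a) \emph{Denoising and deblurring.} Let $x^\circ$ minimize $f$ among constant images, and let $\gamma$ be the modulus of $\nabla f(x^\circ)$ at the pixel $(1,1)$. Some weight sequence gives
\[
\sup_k\|x^k\|\ge c_0\,\gamma\,(5/4)^{J(n-1)} .
\]

(b) \emph{Inpainting.} Let $\Psi$ be the restriction to the boundary pixels, and let $\gamma=|b_{1,2}-b_{2,1}|$. For every $W>0$, however small, some sequence of weights in $[0,W]$ gives
\[
\sup_k\|x^k\|\ge c_0\,\gamma\,(5/4)^{J(n-2)} .
\]
\end{theorem}
\begin{proof}
We first show that the iteration can imitate projections. Fix $\theta\in[0,1]^N$ and choose $w_i^k=r(1-\theta_i)|\zeta_i^k|$, so that $y_i^{k+1}=\theta_i\zeta_i^k$. One step is then an affine map $M_\theta$ into
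\[
\mathcal D=\{d:\nabla f(x)+T^\top p=0\}.
\]
Since $\Psi\mathbf 1\ne0$, both $\|\cdot\|_*$ and $\|\cdot\|_H$ are norms on the direction space of $\mathcal D$. The difference of two runs of $M_\theta$ is a run of shrinkages with $b=0$. By \eqref{en} with $\beta=0$, the linear part $\Lambda$ of $M_\theta|_{\mathcal D}$ satisfies
\[
\|\Lambda z\|_H^2+\nu\|\Lambda z-z\|_*^2\le\|z\|_H^2 .
\]
So $\Lambda$ is nonexpansive and preserves the $H$-orthogonal complement of its fixed space. On that complement it is a strict contraction. If $M_\theta$ has a fixed point, its powers on $\mathcal D$ therefore converge to the $H$-orthogonal projection onto
\begin{equation}\label{fix}
\operatorname{Fix}M_\theta=\{d\in\mathcal D:\ y=Tx,\ \ r(1-\theta_i)y_i=\theta_ip_i\ \text{ for all }i\}.
\end{equation}
In each part below we choose a family of maps $M_\theta$. Let $\mathcal R$ be the closure of the set of states that they reach from $d^0$ in at least one step. This set is invariant under those maps, under their limiting projections, and under limits of products of these.

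(a) For each grid edge $e$, take $\theta_e=1$ and $\theta_i=0$ for $i\ne e$. Then \eqref{fix} says that $p_e=0$ and that $Tx$ vanishes off $e$. The grid without $e$ is connected, so $x$ is constant. Since $\ip{\mathbf 1}{\nabla f(x)}=0$ on $\mathcal D$, we get $x=x^\circ$. Choose $p^\circ$ with $T^\top p^\circ=-\nabla f(x^\circ)$. The fixed set is the hyperplane $\{p_e=0\}$ in
\[
\mathcal X=\{(x^\circ,0,p^\circ+Z\psi):\ \psi\in\R^{(n-1)\times(n-1)}\}.
\]
This is the setting of Lemma \ref{pump}. The cells are the square faces, the ground is the outer face, the squared metric is $\mathcal E/\alpha$, and the residuals are $\pm p_e$.

Only two edges $e_1,e_2$ meet at the corner pixel, so $p_{e_1}=0$ forces $|p_{e_2}|=\gamma$ on $\mathcal X$. The hypothesis of the lemma therefore holds. Since $\mathcal R$ meets $\mathcal X$, it contains a point $(x^\circ,0,p)$ with $|p_e|\ge\frac\gamma4(5/4)^{J(n-1)}$ for some $e$.

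Apply the map belonging to this $e$ once more. Then $y_e^+=p_e/r$, the other entries of $y^+$ vanish, and
\[
(\Psi^\top\Psi+\alpha T^\top T)(x^+-x^\circ)=\alpha T^\top y^+ .
\]
Hence $\|x^+-x^\circ\|\ge\sqrt2\,\alpha|p_e|/(r(1+8\alpha))$. Both states lie in $\mathcal R$, and (a) follows.

(b) Fix $\eta\in(0,1)$. For each edge $e$ with an unobserved endpoint, take $\theta_e=1-\eta$ and $\theta_i=1$ for $i\ne e$. By \eqref{fix}, a fixed point has $p_i=0$ for $i\ne e$ and $p_e=\lambda(Tx)_e$, where $\lambda=r\eta/(1-\eta)$. So $x$ minimizes $f(x)+\frac\lambda2(Tx)_e^2$, whose minimum is zero. The fixed set is therefore the hyperplane $\{(Tx)_e=0\}$ in
\[
\mathcal X=\{(x,Tx,0):\ \Psi x=b\}.
\]
Now the cells are the $(n-2)^2$ interior pixels, the squared metric is $r\mathcal E$, and the residuals are $\pm(Tx)_e$. The two ground edges at the pixel $(2,2)$ prescribe the values $b_{1,2}$ and $b_{2,1}$. By Lemma \ref{pump}, $\mathcal R$ contains a point with $|(Tx)_e|\ge\frac\gamma4(5/4)^{J(n-2)}$.

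The weights used are at most $r\eta\sup_k\|\zeta^k\|$. By Theorem \ref{main}(b), this supremum is bounded independently of $\eta$. For small $\eta$ all weights thus lie in $[0,W]$.
\end{proof}

\begin{remark}
For denoising, $\gamma$ is the distance from $b_{1,1}$ to the mean of $b$, so the amplification occurs for almost every image. By \eqref{en}, it takes exponentially many steps. The weights in Theorem \ref{lower} are chosen freely, and we do not claim that a concave $g$ generates them.
\end{remark}

\section{Conclusion}
We have studied ILR-ADMM as a convex method driven by arbitrary weights. For losses that are coercive modulo a subspace, one Lyapunov function serves all weights in a given bounded range, and all shrinkage rules when $c\in\im(A)$. This gives boundedness for every penalty parameter, without a range condition or a coercive objective. Under the known descent conditions it also gives convergence for bounded penalties. For total variation, the best constant valid for all weights is exponential in the number of pixels. We leave open whether weights generated by a concave $g$ always admit a polynomial constant.

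\end{document}
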